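# THE COST OF ROUTING WHOLE CIRCUITS IN THE CAPACITATED NETWORK LOADING PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

The network loading model of Magnanti, Mirchandani and Vachani buys facilities of capacities 1 and $C$ in whole numbers, but lets each unit of demand, or circuit, spread over arbitrarily many paths. This paper asks by what factor the optimal cost can rise when circuits must be kept whole. For undirected networks with integer demands and arbitrary nonnegative facility costs, we determine the supremum of this factor for every $C$. For $C\ge4$ it equals $E\lceil \Pi_C/C\rceil$, where $\Pi_C$ is a Poisson variable with mean $C$; the capacities 2 and 3 obey a different formula. The supremum is about 1.446 for $C=24$, is always below 3/2, and tends to 3/2. A deterministic polynomial-time rounding procedure achieves it. On rings, the worst factor is exactly 5/4 for every $C\ge2$.

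We also show that limited splitting does not remove the gap. For every $Q$, there are instances with unit demands in which every solution using at most $Q$ paths per circuit costs at least $3/2-\sqrt{2/C}$ times the optimum. Apart from the rings, our worst-case networks are very large and come from a random construction.

---

This paper concerns a question that a planner meets after solving a network loading model: the model has chosen the facilities to lease, but what will it cost to carry the same traffic if no call may be divided?

Magnanti, Mirchandani and Vachani (1991) developed their model for circuit-switched private networks. The unit of demand is a DS0 circuit, the bandwidth of one voice call, and a DS1 facility carries 24 such circuits. Their formulation requires the numbers of facilities to be integers and leaves the flows continuous. A switch, however, assigns a circuit to one path.

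One might expect this simplification to be harmless when $C$ is large, since a circuit then occupies a small part of a facility. In the worst case it is not. The error approaches 50% as $C$ grows, although it never reaches that level. The best earlier bound that we know on the ratio of the two costs is 2, and we have found no earlier study of its worst-case value.

Those authors also remark that optimal routes can be complicated. We show that this complication cannot be bounded. With $C=24$ and unit demands, any fixed limit on the number of paths per circuit raises the cost of some instance by more than 21%.

Section 1 defines the quantities that we compare. Section 2 reviews related work and treats rings. Section 3 contains the main results, and Section 4 evaluates them for telecommunications tariffs. Section 5 extends them to more facility types and lists open questions. Three longer proofs appear in the Appendix.

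## 1. Loading Whole Circuits: Description and Formulation

Let $(N,A)$ be an undirected network and $K$ a set of commodities. Commodity $k$ has origin $O(k)$, destination $D(k)$ and a positive integer demand $d_k$. On arc $e$, a low capacity (LC) facility has capacity 1 and cost $a_e\ge0$. A high capacity (HC) facility has positive integer capacity $C$ and cost $b_e\ge0$. The two facility loading problem is as follows.

**TFLP:**

$$\text{minimize}\quad \sum_{e\in A}(a_ex_e+b_ey_e)$$

subject to:

$$f^k \text{ is a flow of value } d_k \text{ from } O(k)\text{ to }D(k)\quad\text{for all }k\in K, \tag{1}$$

$$\sum_{k\in K}(f^k_{ij}+f^k_{ji})\le x_e+Cy_e\quad\text{for all }e=\{i,j\}\in A, \tag{2}$$

$$x,y\ge0\text{ and integer},\qquad f\ge0. \tag{3}$$

We regard commodity $k$ as $d_k$ *circuits*. Let $z$ be the optimal value of the TFLP. Let $z_Q$ be the optimal value when each circuit may be divided, in any proportions, among at most $Q$ paths. Thus $z_1$ is the optimal value with integer flows, and $z_1\ge z_2\ge\dots\ge z$. The *premium* of a family of instances is the supremum of $z_1/z$ over its feasible members with $z>0$.

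The cheapest way to carry a load $w\ge0$ on arc $e$ costs

$$g_e(w)=\min\{a_ex+b_ey:\ x+Cy\ge w,\ x,y\in\mathbb Z_+\}.$$

This function is nondecreasing and subadditive.

A tariff is *proportional with break-even point* $\beta\in\{1,\dots,C\}$ if $a_e=\ell_e$ and $b_e=\beta\ell_e$ for some arc lengths $\ell_e$. In this case $g_e=\ell_e g$, where

$$g(w)=\sum_{j\ge0}\ \sum_{i=0}^{\beta-1}\mathbf 1[w>jC+i]. \tag{4}$$

Note that $g(1)=1$, $g(C)=\beta$ and $g(w)\ge w/C$. When $\beta=1$, we have $g(w)=\lceil w/C\rceil$, and LC facilities are never needed.

## 2. Continuous and Integer Routing: Motivation

Research on network loading has concentrated on the integrality of the design variables. Atamtürk and Günlük (2017) survey the resulting valid inequalities. Gholami and Hajiaghayi (2026) show that the natural relaxation of the closely related buy-at-bulk problem has a worst-case gap logarithmic in the number of commodities. A second line of work strengthens models in which a whole commodity follows one path; see Greening, Dey and Erera (2025).

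Our comparison keeps the design variables integer on both sides. It therefore measures an error that remains even if we know the entire convex hull of the TFLP.

The standard estimate of this error replaces $g_e$ by a concave function between $g_e$ and $2g_e$. A concave cost has an optimal single-path routing, so $z_1\le2z$. Grandoni and Rothvoß (2010) use a factor 2 conversion of this kind for single-sink problems.

We use the independent rounding of Raghavan and Thompson (1987). Poisson variables are known to govern such rounding for convex power costs (Makarychev and Sviridenko, 2018). The staircase costs considered here are not convex, and for $C=2$ and $C=3$ the Poisson distribution is in fact not the worst. Our lower bounds use long prescribed routes in a random network without short cycles, an idea from the hardness proof of Andrews (2004).

### An Example

Let $C\ge2$. Take a ring with $4C$ nodes, with $a_e=b_e=1$ on every arc, and with one circuit between each of the $2C$ pairs of opposite nodes. Sending half of every circuit each way puts load $C$ on every arc, so $z\le4C$.

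Now route every circuit whole. Each circuit uses exactly one of any two opposite arcs, so their loads sum to $2C$. These two arcs need two facilities if their loads are multiples of $C$, and three otherwise.

Exactly one circuit ends at each node, so the loads of adjacent arcs differ by exactly 1. At most half of the loads can therefore be multiples of $C$. Hence $z_1\ge 2C+3C=5C$. No ring is worse.

**Proposition 1.** *For every $C\ge2$, the premium of the TFLP on rings is $5/4$.*

**Proof.** See the Appendix.

The example relies on parity, which overloads one arc in four. We next show that general networks can force an overload on almost one arc in two.

## 3.0 Worst-Case Results

A *Bernoulli sum* is a sum of finitely many independent 0–1 random variables, which we call trials. Their success probabilities may differ. Define

$$\rho_C=\sup\{E\lceil X/C\rceil:\ X\text{ is a Bernoulli sum},\ EX\le C\}. \tag{5}$$

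Clearly $\rho_1=1$. We write $\Pi_\lambda$ for a Poisson variable with mean $\lambda$.

### 3.1 The rounding bound

**Proposition 2.** *Any rational feasible solution $(x,y,f)$ of the TFLP can be converted, in deterministic polynomial time, into a solution with integer flows and cost at most $\sum_e(a_ex_e+\rho_Cb_ey_e)$. In particular, $z_1\le\rho_Cz$.*

**Proof.** Decompose $f^k$ into at most $2|A|$ simple paths with flows $\varphi_P$, discarding cycles. Assign $\lfloor\varphi_P\rfloor$ circuits to path $P$. This leaves an integer number $n_k\le2|A|$ of circuits. Let each of them independently choose $P$ with probability $(\varphi_P-\lfloor\varphi_P\rfloor)/n_k$. The resulting load $X$ on arc $e$ is a Bernoulli sum with mean at most $x_e+Cy_e$.

We divide this load among the facilities on $e$. Write the success probability of trial $i$ as $\sum_F p_{iF}$, with one nonnegative term for each facility $F$. Since the total capacity suffices, we can do so with $\sum_i p_{iF}$ at most the capacity of $F$. When trial $i$ succeeds, attribute it to $F$ with probability proportional to $p_{iF}$, independently of the other trials.

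The number $X_F$ attributed to $F$ is a Bernoulli sum whose mean is at most the capacity of $F$. By subadditivity,

$$Eg_e(X)\le\sum_F Eg_e(X_F). \tag{6}$$

An LC facility contributes at most $a_eEX_F\le a_e$ to this sum. An HC facility contributes at most $b_eE\lceil X_F/C\rceil\le\rho_Cb_e$.

Only polynomially many circuits are random, so convolution gives the distribution of every load in polynomial time. As in Raghavan (1988), we can therefore fix the circuits one at a time without increasing the conditional expectation of the cost. ⊗

The next theorem solves the extremal problem (5).

**Theorem 3.** *If $C\ge4$, then $\rho_C=E\lceil\Pi_C/C\rceil$. If $C=2$ or $C=3$, then $\rho_C=E\lceil(1+\Pi_{C-1})/C\rceil$.*

**Proof.** See the Appendix.

**Corollary 4.** *For every $C$, $\rho_C<3/2$. As $C\to\infty$,*

$$\rho_C=\frac32-\frac{2/3+o(1)}{\sqrt{2\pi C}}.$$

**Proof.** The proof of Theorem 3 gives $\rho_2\approx1.284$ and $\rho_3\approx1.340$. Let $C\ge4$, and write $\psi_k=P(\Pi_C=k)$. Then

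$$\rho_C=1-e^{-C}+P(\Pi_C>C)+\sum_{j\ge2}P(\Pi_C>jC).$$

Szegő (1928), answering a question of Ramanujan, proved that $P(\Pi_C<C)+\theta_C\psi_C=1/2$, where $1/3\le\theta_C\le1/2$ and $\theta_C\to1/3$. Thus $P(\Pi_C>C)=1/2-(1-\theta_C)\psi_C$.

Since $\psi_{k+1}\le\psi_k/2$ for $k\ge2C$, the sum over $j\ge2$ is at most $\frac43\psi_{2C}$. The ratio $\psi_{2C}/\psi_C=\prod_{i=1}^C C/(C+i)$ is at most $1/3$ and tends to zero. Hence $\rho_C\le3/2-(1/2-4/9)\psi_C<3/2$. Stirling's formula gives the asymptotic statement. ⊗

### 3.2 Networks that approach the bound

In an undirected network, a circuit can use arcs intended for other circuits, and the designer can abandon the intended routes altogether. We first describe a finite model without these possibilities, and then show that networks can imitate it.

A *blueprint* consists of finitely many classes and a finite list of types.

- Each *class* has a finite sequence of *stages*, and each stage is a nonempty finite set of *strands*. A *route* of the class selects one strand from every stage.
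- Each strand $s$ has a *share* $p(s)\ge0$. The shares in a stage sum to 1.
- Each *type* is a set of strands from distinct classes whose shares sum to $C$. Every strand belongs to some type.

A class represents a circuit, and a type represents an arc that the shares fill exactly.

A *$Q$-plan* gives each class at most $Q$ routes, with nonnegative weights summing to 1. Let $w(s)$ be the total weight of the routes containing strand $s$, and let $w(\tau)=\sum_{s\in\tau}w(s)$ for each type $\tau$.

**Theorem 5.** *Fix $C$, $\beta$, $Q$ and a blueprint. Let $\mu$ be the minimum, over all $Q$-plans, of the average of $g(w(\tau))$ over the types. For every $\varepsilon>0$, some TFLP instance with unit demands and a proportional tariff with break-even point $\beta$ satisfies $z_Q/z\ge\mu/\beta-\varepsilon$.*

**Proof.** See the Appendix.

**Theorem 6.** *For every $C$, the premium of the TFLP is exactly $\rho_C$. It is unchanged if we allow only unit demands and HC facilities.*

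**Proof.** Proposition 2 gives the upper bound and settles the case $C=1$.

For the lower bound, choose $\sigma\in\{0,1\}$ and a positive integer $q$. Form a blueprint in which every class has one stage. Take $\sigma$ classes with a single strand, and $(C-\sigma)q$ classes with $q$ strands of share $1/q$ each. The types are all the ways of choosing one strand from every class.

A 1-plan also chooses one strand from every class. Whatever the plan, the load $w(\tau)$ of a uniformly random type is distributed as

$$\sigma+\mathrm{Bin}\big((C-\sigma)q,\ 1/q\big).$$

As $q\to\infty$, this converges in distribution to $\sigma+\Pi_{C-\sigma}$. By Theorem 5 and Fatou's lemma, the premium for break-even point $\beta$ is at least

$$Eg(\sigma+\Pi_{C-\sigma})/\beta. \tag{7}$$

Now take $\beta=1$ and apply Theorem 3. ⊗

### 3.3 Dividing a circuit among a bounded number of paths

The preceding blueprint loses its effect once circuits may use $q$ paths. To obtain a bound independent of $Q$, we use the fact that $Q$ weights have at most $2^Q$ subset sums. A circuit with $Q$ paths therefore cannot match many different shares. We detect its errors with triples, in the manner of the linearity test of Blum, Luby and Rubinfeld (1993).

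**Theorem 7.** *For all positive integers $C$ and $Q$, some instance with unit demands and only HC facilities satisfies*

$$z_Q/z\ \ge\ 3/2-\sqrt{2/C}.$$

**Proof.** The claim is trivial for $C\le8$, so assume $C\ge9$ and take $\beta=1$. Set $m=\lfloor(C-1)/3\rfloor$, $L=2^Q$ and $n=61L$.

*The blueprint.* Take $C$ rigid classes, each with a single strand, and $3m$ flexible classes. A flexible class has stages $j=0,\dots,n-1$. Stage $j$ has an upper strand of share $j/n$ and a lower strand of share $1-j/n$.

Group the flexible classes into $m$ triples. Call a vector of stages $(j_1,\dots,j_{3m})$ *admissible* if the three entries of each triple sum to a multiple of $n$.

Each admissible vector defines two types. One contains the upper strands of the selected stages, and the other contains the lower strands. In each case the shares sum to an integer that is at most $3m<C$. We add rigid strands, necessarily at least one, to bring the sum to $C$. Every strand then belongs to a type, since the upper type of the zero vector uses all the rigid strands.

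*The cost of a plan.* Fix a $Q$-plan. Let $\xi_i(j)$ be the weight on the upper strand of stage $j$ of flexible class $i$, minus $j/n$. That weight takes at most $L$ values as $j$ varies. Consequently, $\xi_i$ takes any given value at most $L$ times.

Choose an admissible vector uniformly at random, and put $\Delta=\sum_i\xi_i(j_i)$. Its two types have loads $C+\Delta$ and $C-\Delta$, both positive. Together they need at least two facilities, and at least three if $\Delta\ne0$. The average cost of a type is therefore at least

$$3/2-P(\Delta=0)/2. \tag{8}$$

Write $\Delta=\Delta_1+\dots+\Delta_m$, with one independent term for each triple.

*One triple.* We claim that $P(\Delta_l=c)<4/5$ for every real $c$. In each of the three classes, rank the stages by increasing $\xi_i$, breaking ties arbitrarily. Let $S(t)$ be the sum of the three values of rank $t$. Then $S$ is nondecreasing, and $S(t+L)>S(t)$.

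Let $r$ be the number of ranks $t$ with $S(t)<c$. If the three selected stages all have rank at most $r$, then $\Delta_l<c$. If they all have rank above $r+L$, then $\Delta_l>c$.

The three selected stages are uniform and pairwise independent. Put $\alpha=r/n$. Three bits that are not all equal contain exactly two unequal pairs. So the probability that all or none of the three ranks are at most $r$ equals $1-3\alpha(1-\alpha)\ge1/4$. It follows that

$$P(\Delta_l\ne c)\ge1/4-3L/n>1/5.$$

*All triples.* We use the two-point decomposition behind the concentration inequality of Rogozin (1961). Represent $\Delta_l$ as $F_l(U_l)$, with $F_l$ nondecreasing and the $U_l$ independent and uniform on $(0,1)$. By the claim, $F_l(u)<F_l(u+4/5)$ for $0<u<1/5$.

Call $l$ *active* if $U_l$ belongs to such a pair $\{u,u+4/5\}$. The number $B$ of active indices has distribution $\mathrm{Bin}(m,2/5)$. Condition on the active indices, on their pairs, and on the other $U_l$. Then $\Delta$ is a constant plus a combination of $B$ independent fair bits with positive coefficients.

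The outcomes with $\Delta=0$ form an antichain. By Sperner's theorem, as in Erdős (1945), their conditional probability is at most

$$2^{-B}\binom{B}{\lfloor B/2\rfloor}\le(B+1)^{-1/2}.$$

Since $m+1\ge C/3$, we obtain

$$P(\Delta=0)\le\Big(E\frac1{B+1}\Big)^{1/2}\le\Big(\frac5{2(m+1)}\Big)^{1/2}\le\Big(\frac{15}{2C}\Big)^{1/2}.$$

By (8), $\mu\ge3/2-\sqrt{15/(8C)}>3/2-\sqrt{2/C}$. Theorem 5 completes the proof. ⊗

## 4.0 Numerical Values

Table I evaluates Theorems 3 and 7. The capacities 24 and 672 are those of DS1 and DS3 facilities. The entries are worst-case values and do not describe typical instances.

**Table I.** Worst-case cost ratios, to three decimals

| $C$ | 2 | 3 | 4 | 24 | 672 |
|---|---|---|---|---|---|
| Premium $\rho_C$ | 1.284 | 1.340 | 1.374 | 1.446 | 1.490 |
| Lower bound valid for every $Q$ | – | – | – | 1.211 | 1.445 |

Inexpensive LC facilities reduce the premium, because they can absorb a small overflow. The next result measures this reduction.

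**Corollary 8.** *Let*

$$U=1+\frac1\beta\sum_{j\ge1}\sum_{i=0}^{\beta-1}P(\Pi_C>jC+i).$$

*The premium for proportional tariffs with break-even point $\beta$ lies between $U-P(\Pi_C<\beta)$ and $U$.*

**Proof.** The lower bound follows from (4) and from (7) with $\sigma=0$.

For the upper bound, let $X$ be a Bernoulli sum with mean at most $C$, and add trials until its mean is $C$. In (4), bound each term with $j=0$ by 1, and bound the others by inequality (I.1) of the Appendix. This gives $Eg(X)\le\beta U$. Since $U\ge1$, inequality (6) yields $z_1\le Uz$. ⊗

Magnanti, Mirchandani and Vachani report break-even points of 8 to 10 for $C=24$. For $\beta=8$, 9 and 10, the two bounds agree to three decimals. The premiums are 1.227, 1.207 and 1.189, respectively.

## 5.0 Conclusions

We have determined how far the continuous flows of the network loading model can understate the cost of routing whole circuits. Independent rounding gives the best possible guarantee. For large $C$, no fixed number of paths per circuit improves that guarantee by more than $O(C^{-1/2})$.

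The exact result extends to any finite set of facility types.

**Corollary 9.** *With positive integer facility capacities $C_1,\dots,C_m$ and arbitrary nonnegative arc-dependent costs, the premium is $\max_j\rho_{C_j}$. Its supremum over all sets of capacities is $3/2$.*

**Proof.** Inequality (6) remains valid, and a facility of capacity $C_j$ contributes at most $\rho_{C_j}$ times its cost. For the lower bound, use the instances of Theorem 6 with $C=C_j$. Price every other facility $i$ at $\lceil C_i/C_j\rceil\ell_e$, so that it is never needed. Corollary 4 gives the last assertion. ⊗

Three questions remain open. First, what is the premium on planar networks? For $C\ge2$ it lies between $5/4$ and $\rho_C$. Second, how large must a network be to come within $\varepsilon$ of $\rho_C$? Third, for fixed $C$, what is the limit of the worst ratio $z_Q/z$ as $Q$ grows?

## Appendix

**Proposition 1.** *For every $C\ge2$, the premium of the TFLP on rings is $5/4$.*

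**Proof.** Section 2 gives the lower bound. For the upper bound, fix an optimal design. Among its feasible routings on simple paths, choose one with the fewest divided circuits.

We use the uncrossing argument of Schrijver, Seymour and Winkler (1998). Suppose a path of one divided circuit is arc-disjoint from a path of another. Moving equal amounts of flow onto these two paths increases no load, and we can continue until one circuit is whole. This contradicts our choice, so the divided circuits cross pairwise.

If no circuit is divided, we are done. Otherwise, label the ends of the divided circuits $v_1,\dots,v_{2m}$ clockwise, so that circuit $i$ joins $v_i$ to $v_{i+m}$. Let $\alpha_i\in(0,1)$ be its clockwise fraction, and put

$$t_k=\sum_{i\le k}\alpha_i-\sum_{i>k}\alpha_i,\qquad k=0,\dots,m.$$

For $1\le k\le m$, every arc between $v_k$ and $v_{k+1}$ carries an integer plus $t_k$. Every arc of the opposite segment carries an integer minus $t_k$. Also, $t_0=-t_m$ and $0<t_k-t_{k-1}<2$.

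Choose a parity and a direction, up or down, by two independent fair coins. For $k\ge1$, let $T_k$ be the integer of that parity nearest to $t_k$, breaking ties in the chosen direction. Set $T_0=-T_m$.

We have $|T_k-t_k|\le1$ for all $k$. The even number $T_k-T_{k-1}$ therefore lies strictly between $-2$ and $4$, and so equals 0 or 2. The fractions $(T_k-T_{k-1})/2$ define a whole routing in which $T_k$ replaces $t_k$.

No load rises by more than 1. Since the new loads and the capacities are integers, an arc is overloaded only if its load rises by exactly 1. This requires a tie broken against the arc, which has probability at most $1/4$.

Every arc carried positive flow and so has a facility. Duplicating one facility on each overloaded arc restores feasibility, at an expected extra cost of at most $z/4$. ⊗

**Theorem 3.** *If $C\ge4$, then $\rho_C=E\lceil\Pi_C/C\rceil$. If $C=2$ or $C=3$, then $\rho_C=E\lceil(1+\Pi_{C-1})/C\rceil$.*

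**Proof.** We use two results of Hoeffding (1956, Corollary 2.1 and Theorem 4) on sums $X$ of $n$ independent trials with a given mean $\lambda$.

First, the expectation of any given function of $X$ has a maximizer whose success probabilities take at most one value other than 0 and 1.

Second, $P(X>c)\le P(\mathrm{Bin}(n,\lambda/n)>c)$ for every integer $c\ge\lambda$. Adding trials of probability zero and letting $n\to\infty$ gives

$$P(X>c)\le P(\Pi_\lambda>c)\quad\text{for all integers }c\ge\lambda. \tag{I.1}$$

Write

$$\Phi(X)=E\lceil X/C\rceil=1-P(X=0)+\sum_{j\ge1}P(X>jC). \tag{I.2}$$

Put $V=1+\Pi_{C-1}$. Both $\Pi_C$ and $V$ are limits of Bernoulli sums with mean $C$, so $\rho_C\ge\max\{\Phi(\Pi_C),\Phi(V)\}$.

In (5) we may assume that $EX=C$. If some trial has probability 1, then (I.1) applied to $X-1$ gives $\Phi(X)\le\Phi(V)$. By Hoeffding's first result, it remains to consider $X=\mathrm{Bin}(n,C/n)$ with $n>C$.

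*Case (i). $C=2$.* For any nonnegative integer variable with mean 2, $\Phi(X)=5/4-E(-1)^X/4$. Thus $\Phi(V)=5/4+e^{-2}/4$. For the binomial variable,

$$E(-1)^X=(1-4/n)^n\ge-1/27>-e^{-2},$$

so $\Phi(X)<\Phi(V)$.

*Case (ii). $C=3$.* Let $\omega=e^{2\pi i/3}$. Checking the three residues shows that, for any nonnegative integer variable with mean 3,

$$\Phi(X)=\frac43+\frac2{3\sqrt3}\,\mathrm{Re}\big(e^{7\pi i/6}E\omega^X\big).$$

For $V$, the real part is $e^{-3}\cos(\sqrt3-\pi/6)>0.017$.

For the binomial variable, $|E\omega^X|=(1-3p+3p^2)^{n/2}$, where $p=3/n$. If $n\ge9$, then $p\le1/3$ and

$$1-3p+3p^2\le1-3p+\tfrac92p^2-\tfrac92p^3\le e^{-3p}.$$

The modulus is then at most $e^{-9/2}<0.012$. For $n=7$ and $n=8$, it equals $(13/49)^{7/2}$ and $(19/64)^4$, both below $0.01$. For $n=4,5,6$, direct calculation gives $\Phi(X)=21/16$, $4146/3125$ and $85/64$, all below $4/3$. Hence $\Phi(X)<\Phi(V)$.

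*Case (iii). $C\ge4$.* We first show that

$$P(\Pi_C>2C)\ge e^{-C}. \tag{I.3}$$

Let $u_C=C^{2C+1}/(2C+1)!$. The first two terms of this tail sum to $e^{-C}u_C\,(1+C/(2C+2))$. At $C=4$, the coefficient of $e^{-C}$ exceeds $1.01$. This coefficient increases with $C$, because

$$\frac{u_{C+1}}{u_C}=\Big(1+\frac1C\Big)^{2C+1}\frac{C+1}{4C+6}>\frac{e^2}5>1.$$

This proves (I.3).

For the binomial variable, put $r(k)=P(X=k)/P(\Pi_C=k)$. Then $r(0)\le1$, and $r(k+1)/r(k)=(n-k)/(n-C)$ for $k\le n$. If $n\le2C$, then $r(k)=0$ for $k>2C$. Otherwise,

$$\frac{r(2C+1)}{r(0)}=\prod_{j=1}^C\Big(1-\frac{j^2}{(n-C)^2}\Big)\le1,$$

and $r$ is nonincreasing from $2C+1$ onward. In both cases $r(k)\le r(0)$ for $k>2C$. By (I.3),

$$P(\Pi_C>2C)-P(X>2C)\ge(1-r(0))e^{-C}=P(\Pi_C=0)-P(X=0).$$

Applying (I.1) to the other terms of (I.2), we obtain $\Phi(X)\le\Phi(\Pi_C)$.

Finally, we show that $\Phi(V)\le\Phi(\Pi_C)$. Replacing $V$ by $\Pi_C$ in (I.2) loses $e^{-C}$ at zero. It loses nothing in the terms with $j\ge3$, since (I.1) passes to limits. We bound the gains for $j=2$ and $j=1$.

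The ratio $P(V=k)/P(\Pi_C=k)$ equals $e(k/C)(1-1/C)^{k-1}$, which decreases for $k\ge C$. At $k=2C+1$ it is at most $e(2+1/C)e^{-2-1/C}<2/e<3/4$. By (I.3), the term $j=2$ gains at least $e^{-C}/4$.

For $j=1$, write $\psi_k(t)=e^{-t}t^k/k!$. The derivative of $P(\Pi_t>C)$ is $\psi_C(t)$, and $\psi_C'(t)=\psi_{C-1}(t)(C-t)/C$. The gain is therefore

$$\int_{C-1}^C\big(\psi_C(t)-\psi_C(C-1)\big)\,dt=\frac1C\int_{C-1}^C(C-t)^2\psi_{C-1}(t)\,dt.$$

Since $\psi_{C-1}$ decreases on this interval, the gain is at least

$$\frac{\psi_{C-1}(C)}{3C}=e^{-C}\frac{C^{C-1}}{3\,C!}\ge\frac89e^{-C}.$$

The last step holds because $C^{C-1}/C!$ is nondecreasing. As $8/9+1/4>1$, the gains exceed the loss. ⊗

**Theorem 5.** *Fix $C$, $\beta$, $Q$ and a blueprint. Let $\mu$ be the minimum, over all $Q$-plans, of the average of $g(w(\tau))$ over the types. For every $\varepsilon>0$, some TFLP instance with unit demands and a proportional tariff with break-even point $\beta$ satisfies $z_Q/z\ge\mu/\beta-\varepsilon$.*

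**Proof.** Suppose the blueprint has $\kappa$ classes and $\nu$ types. Put $G(w)=\sum_\tau g(w(\tau))$.

*Step 1: Making the weights discrete.* By (4), $G$ is lower semicontinuous and takes finitely many values on the unit cube. Hence the set $\{w:G(w)\ge\nu\mu\}$ is open in the cube. It contains the compact set of vectors $w$ arising from $Q$-plans.

We can therefore choose $\delta>0$, with $1/\delta$ an integer, so that $G(w)\ge\nu\mu$ still holds after the route weights of any $Q$-plan are rounded down to multiples of $\delta$. We call the rounded weighted routes of one class a *pattern*. Each class has at most $H$ patterns, for some finite $H$.

We choose the remaining parameters in this order: a small $\eta>0$ with $1/\eta$ an integer, a large integer $Z\ge\eta^{-3}$, and a large integer $M$. Set $R=Z/\eta^2$. Constants in $O(\cdot)$ do not depend on $\eta$, $Z$ or $M$.

*Step 2: The network.* For each class, create $M$ commodities of demand 1. Each has its own copy of the stages and strands of the class. For each type $\tau$, create $Z$ *layers*, each consisting of $M$ arcs of length 1. We call these arcs *trunks*. No two trunks share a node.

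For each layer of type $\tau$ and each strand $s\in\tau$, choose a uniformly random bijection from the commodities of the class of $s$ to the trunks of the layer. Make all these choices independently. Each commodity's copy of $s$ is assigned to the corresponding trunk.

Give every commodity private *junction* nodes before, between and after its stages. The first is its origin and the last is its destination. Realize each strand as a path between the two junctions of its stage that traverses its assigned trunks in some order. Link the successive pieces by new arcs of length $\eta$, which we call *connectors*.

Every strand contains at least $Z$ trunks. A commodity is assigned to at most one trunk in each layer, and so to at most $\nu Z$ trunks in all.

Routing every commodity according to the shares puts load $C$ on each trunk. It puts load at most 1 on each of the $O(MZ)$ connectors. Thus

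$$z\le(\nu\beta+O(\eta))MZ. \tag{I.4}$$

This bound remains valid if we delete commodities together with their junctions and connectors.

*Step 3: Every assignment of patterns is expensive.* Fix a pattern for every commodity before drawing the bijections, and let $W$ be the resulting total cost of the trunks.

A given trunk receives independent, uniformly chosen commodities from the classes in its type. So $EW=MZ\cdot EG(w)$, where $w$ combines the patterns of one independent random commodity from each class. By Step 1, $EW\ge\nu\mu MZ$.

Exchanging two entries of a bijection changes two loads by at most 1 each, and so changes $W$ by at most 2. Revealing the entries one at a time therefore gives a martingale with at most $\kappa\nu MZ$ differences, each bounded by 2. Azuma's inequality (see McDiarmid, 1989) yields

$$P\big(W<(\nu\mu-\eta)MZ\big)\le\exp\big(-\eta^2MZ/(8\kappa\nu)\big).$$

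There are at most $H^{\kappa M}$ assignments of patterns. If $Z$ is large enough, then for every $M$ the following event has probability above $1/2$:

$$W\ge(\nu\mu-\eta)MZ\quad\text{for every assignment of patterns.} \tag{I.5}$$

*Step 4: Removing short cycles.* Let $I$ be the bipartite graph joining each commodity to its assigned trunks. It has at most $(\kappa\nu ZM^2)^j$ potential cycles of length $2j$. Each edge prescribes one entry of one bijection, so each such cycle is present with probability at most $(M-2j)^{-2j}$.

The expected number of cycles of length at most $2R+2$ thus stays bounded as $M\to\infty$. For large $M$, some outcome satisfies (I.5) and has at most $\eta M$ such cycles. Fix this outcome, and delete one commodity from each of these cycles. The remaining network is our instance.

*Step 5: Short paths nearly follow routes.* Let $\Theta_k$ be the union of the strands of a remaining commodity $k$. An *excursion* is a path with two distinct ends in $\Theta_k$ and with no arc or interior node in $\Theta_k$. Both ends are ends of trunks, because junctions are private.

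We claim that an excursion with at most $R$ arcs joins the two ends of a single trunk. Map each trunk and its ends to that trunk's vertex in $I$. Map each junction and connector to the commodity that owns it. The excursion becomes a walk of length at most $2R$ that avoids $k$ and joins two neighbors of $k$. If these neighbors were distinct, $I$ would still contain a cycle of length at most $2R+2$. This proves the claim.

Next, every cycle of the network has at least $Z$ arcs. Suppose a shorter cycle exists. Since trunks share no nodes, it contains a connector, say of commodity $k$. Replace each of its excursions from $\Theta_k$ by the corresponding trunk. We obtain a closed walk in $\Theta_k$ that has fewer than $Z$ arcs and uses this connector exactly once. Hence $\Theta_k$ has a cycle with fewer than $Z$ arcs. This is impossible, since every cycle of $\Theta_k$ consists of two whole strands. In particular, the network has no parallel arcs.

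Now let $P$ be a simple path from $O(k)$ to $D(k)$ with at most $R$ arcs. Replacing its excursions by trunks produces a route of $k$. Each excursion forms a cycle with its trunk, and so has at least $Z-1$ arcs. Therefore $P$ contains all but at most $R/(Z-1)\le2/\eta^2$ of the trunks of this route.

*Step 6: The cost of an arbitrary solution.* Consider an optimal solution with at most $Q$ simple paths per commodity. We may assume that $z_Q\le\nu\mu MZ$, since otherwise (I.4) already gives the result.

Round every path weight down to a multiple of $\delta$, and discard the paths of weight zero. No load increases.

Call a remaining path *long* if it has more than $R$ arcs. Since $g(w)\ge w/C$, the sum of weight times length over all paths is at most $Cz_Q$. A long path contributes at least $\delta\eta R$ to this sum. There are thus at most $Cz_Q/(\delta\eta R)=O(\eta M)$ long paths.

Replace each long path by an arbitrary route of its commodity, and each other path by the route from Step 5, keeping the weights. Restore each deleted commodity on a single route. We now have an assignment of patterns to all the original commodities.

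The number of times that these changes add a path to a trunk is at most

$$O(\eta M)\cdot\nu Z+\kappa MQ\cdot2/\eta^2=O(\eta MZ).$$

Each addition raises the cost of that trunk by at most $g(1)=1$. By (I.5),

$$z_Q\ge(\nu\mu-O(\eta))MZ.$$

Dividing by (I.4) and taking $\eta$ small enough proves the theorem. ⊗
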